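\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf Sharp Loss of Semiconcavity under Degenerate Convexity in Optimal Control with a Positive State-Dependent Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Mendico, Wei, Zeng and Zheng proved that the value functional of a control problem with a monotone state-dependent delay is semiconcave when the pre-Hamiltonian is strongly convex in the control. We study how far this hypothesis can be weakened to uniform convexity of order $q$. For every $q>4$ and $\sigma>\sigma_q:=\sqrt q/(\sqrt q-1)$, we construct a problem that satisfies all their other hypotheses and whose value functional is not semiconcave with exponent $\sigma$, even on constant histories. Its delay is smooth and nearly constant, and its running cost is $C^1$ in time. We prove a matching upper bound in a class containing these examples: the delay is positive, the data satisfy mild additional regularity conditions, and the history has a derivative of bounded variation. In this class, second differences with increment $\eps$ are at most $C\eps^2$ for $q<4$, $C\eps^2\log^2(e/\eps)$ for $q=4$, and $C\eps^{\sigma_q}$ for $q>4$.

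\medskip
\noindent\textbf{2020 AMS:} 49L25, 49N60; 49K21; 34K35; 34K43
\end{abstract}

\section{Introduction}
\subsection*{The model and motivations}

Consider the control system
\begin{equation}\label{eq:state}
\dot x(s)=f\bigl(s,x(s),x(D_x(s)),\alpha(s)\bigr),\qquad D_x(s):=s-\tau(s,x(s)),\qquad x_t=w,
\end{equation}
where $x_s(\theta)=x(s+\theta)$ for $\theta\in[-\bar\tau,0]$. Its cost and value functional are
\[
J(t,w,\alpha)=\int_t^T L\bigl(s,x(s),x(D_x(s)),\alpha(s)\bigr)\,ds+g(x_T),\qquad
\rho(t,w)=\inf_\alpha J(t,w,\alpha).
\]
We are interested in upper bounds for
\[
\Delta^2\rho(t,w;w_0):=\rho(t,w+w_0)+\rho(t,w-w_0)-2\rho(t,w).
\]
A bound by $C\|w_0\|_{H^1}^\sigma$ will be called semiconcavity with exponent $\sigma$.

Jiang, Mendico, Wei, Zeng and Zheng \cite[Theorem 6.5]{JMWZZ} obtained the exponent $2$ on piecewise $C^{1,1}$ histories. They assume that $\cH=p\cdot f+L$ is strongly convex in the control, which makes optimal controls Lipschitz. Without delay, or with a prescribed delay, no such hypothesis is needed. To measure how much of it a state-dependent delay requires, we replace it by
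\begin{equation}\label{eq:convex}
\bigl(\cH_a(t,z,y,p,a)-\cH_a(t,z,y,p,a')\bigr)\cdot(a-a')\ge\mu|a-a'|^q,\qquad \mu>0,\quad q\ge2 .
\end{equation}
The model is the control cost $|a|^q$, and \cite{JMWZZ} treats $q=2$.

\subsection*{Main results}

Set $\sigma_q=\sqrt q/(\sqrt q-1)$, so that $\sigma_q<2$ exactly when $q>4$.

The first result is a counterexample (Theorem~\ref{thm:lower}). Given $q>4$ and $\sigma>\sigma_q$, we construct a problem satisfying \eqref{eq:convex}, and every hypothesis of \cite[Theorem 6.5]{JMWZZ} other than strong convexity, for which semiconcavity with exponent $\sigma$ fails. It has three states, four controls, dynamics $\dot x=(\alpha_1,0,0)$ and no terminal cost. The failure occurs on constant histories, so it does not depend on the norm or on corners of the history. Since $\sigma_q\to1$ as $q\to\infty$, strict convexity guarantees no exponent larger than $1$.

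The mechanism is a resonance between the control and its own past, which makes a shift of the delayed time expensive. A strong resonance cannot simply be imposed, because the controller could exploit the same coupling through slower oscillations. However, those oscillations displace the state, and hence the delay. They can therefore be penalized by another resonance, placed one delay interval earlier. Iterating gives a cascade on time scales $h^{j_k}$ with $j_{k+1}\approx2j_k-(1-1/q)j_{k-1}$. The characteristic roots $1\pm q^{-1/2}$ account for the square root in $\sigma_q$.

The second result is the matching upper bound (Theorem~\ref{thm:upper}). It requires a positive delay, locally Lipschitz derivatives $f_z,f_y,L_z,L_y,\tau_t,\tau_z$, and a terminal cost that is semiconcave in the uniform norm. These conditions are stronger than those of \cite{JMWZZ}, and the counterexamples satisfy them. If $\dot w$ has bounded variation, then $\Delta^2\rho(t,w;w_0)\le C\omega_q(\|w_0\|_{H^1})$ locally, where
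\begin{equation}\label{eq:omega}
\omega_q(\eps)=
\begin{cases}
\eps^2,&2\le q<4,\\
\eps^2\log^2(e/\eps),&q=4,\\
\eps^{\sigma_q},&q>4.
\end{cases}
\end{equation}
In this class, both the threshold $4$ and the exponent $\sigma_q$ are thus optimal. We do not know whether a logarithm is needed at $q=4$. The main step is a quantitative second-order necessary condition (Theorem~\ref{thm:goh}), which bounds the resonance at one scale by the resonance at larger scales.

\subsection*{Historical Background}

For semiconcavity without delay we refer to \cite[Chapter 7]{CS}. Continelli and Pignotti \cite{CP} treated the minimum time problem with a small constant delay, and Kunisch and Tr\"oltzsch \cite{KT} studied second derivatives of solutions with respect to a constant delay. The closest work is \cite{JMWZZ}, from which we take the setting and the adjoint equation. We know of no earlier counterexample to semiconcavity in that setting. Fractional exponents also arise from boundaries: Mitake and Ni \cite{MN} proved that $3/2$ is optimal for a class of Neumann problems. Our problems have no boundary or state constraint.

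Theorem~\ref{thm:goh} follows the idea behind Goh's condition \cite{Goh}, namely that two control variations out of phase produce a second-order gain of either sign. Necessary conditions for singular controls with delay were studied, among others, by Mansimov \cite{Man} and Melikov \cite{Mel}. Here the control need not be singular, and we need an estimate at each scale. We also use relaxed variations, as in the sensitivity analysis of \cite{BPS}, a stopping-time argument of Calder\'on--Zygmund type, and the summation over scales that underlies Young's integral \cite{You}.

\medskip
Section~\ref{sec:setting} lists the assumptions, and Section~\ref{sec:lower} contains the counterexample. The optimality conditions are derived in Section~\ref{sec:opt} and applied in Section~\ref{sec:upper}.

\section{Setting of the problem}\label{sec:setting}

Time runs in $[0,T]$ and the state lies in $\R^n$. Controls are measurable, with values in a compact convex subset $A$ of a Euclidean space. The arguments of $f$ and $L$ are $(t,z,y,a)$. Let $V(r)$ be the set of Lipschitz histories with $\|w\|_\infty\le r$ and $\|\dot w\|_\infty\le r$. Throughout,
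\[
\beta=\frac1{q-1},\qquad q'=1+\beta,\qquad\text{so that}\quad \beta(q-2)=1-\beta .
\]
The first assumption collects the standing hypotheses of \cite{JMWZZ}.

\begin{assumption}\label{ass:standing}\leavevmode
\begin{enumerate}
\item The functions $f,L$ are continuous and grow at most linearly in $(z,y)$. Uniformly in $(t,a)$, $f$ is Lipschitz and $L$ is locally Lipschitz in $(z,y)$. The sets $\{(f(t,z,y,a),l):a\in A,\ l\ge L(t,z,y,a)\}$ are convex.
\item The delay $\tau\ge0$ is $C^1$, is Lipschitz in $z$, and has supremum $\bar\tau<\infty$. On uniformly bounded sets of histories, $g$ is Lipschitz for the norm $|w(0)|+\|w\|_1$.
\item For each $r$ there is $d>0$ such that $\dot D_x\ge d$ a.e.\ along every trajectory with $\|w\|_\infty\le r$.
\end{enumerate}
\end{assumption}

Under this assumption, \eqref{eq:state} has a unique solution, and the solutions starting in $V(r)$ are uniformly bounded and uniformly Lipschitz \cite[Section 2 and Lemma 3.2]{JMWZZ}. Optimal controls exist by Filippov's argument; see the first paragraph of the proof of \cite[Lemma 6.2]{JMWZZ}.

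\begin{assumption}\label{ass:q}\leavevmode
\begin{enumerate}
\item The functions $f,L$ are $C^1$, $\cH_a$ is Lipschitz in $(t,z,y,p)$ uniformly in $a$, and \eqref{eq:convex} holds.
\item We have $\tau>0$, and $f_z,f_y,L_z,L_y,\tau_t,\tau_z$ are locally Lipschitz in all their variables.
\item For each $w\in V(r)$ there are $g_z\in\R^n$ and $g_w\in L^\infty$, bounded by $C(r)$, such that
\[
g(w+\xi)-g(w)\le g_z\cdot\xi(0)+\int_{-\bar\tau}^0g_w\cdot\xi\,d\theta+C(r)\|\xi\|_\infty^2\qquad\text{whenever }w+\xi\in V(r).
\]
\end{enumerate}
\end{assumption}

For comparison, \cite[Theorem 6.5]{JMWZZ} uses Assumption~\ref{ass:standing} and Assumption~\ref{ass:q}(1) with $q=2$. It also requires local quadratic bounds on the second differences of $f,L,\tau$ in the state variables, which follow from (2), and a differentiable, $H^1$-semiconcave $g$ with locally bounded derivative.

\section{Failure of semiconcavity}\label{sec:lower}

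In this section we fix $q>4$ and $\sigma>\sigma_q$. In particular $2\beta<1$. We choose the scales, prove two estimates for one stage of the cascade, and then assemble the control problem.

\begin{lemma}\label{lem:scales}
There are integers $N\ge1$ and $2<j_0<\dots<j_N$ such that, for all $h\in(0,1)$, the numbers $m_k=h^{j_k}$ and $c_k=m_k/m_{k-1}$ satisfy
\begin{gather}
c_k\le h^{6q}\quad(1\le k\le N),\qquad c_1^2m_1^{\beta-1}\le h,\label{eq:s1}\\
c_{k+1}^{q'}\le h^6c_km_k^\beta,\qquad c_km_k^{1+2\beta}\le m_{k+1}^{1-\beta}\quad(1\le k<N),\label{eq:s2}\\
h^{q+6}c_Nm_N^{1+2\beta}\ge(m_N/h^2)^\sigma.\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
Compare the exponents of $h$. Since all $j_k$ may be multiplied by a large integer, it suffices to find rational ratios $r_k=j_k/j_{k-1}>1$ with
\[
q'r_1>2,\qquad(1-\beta)r_{k+1}<2q'-\frac1{r_k}<q'r_{k+1},\qquad2q'-\frac1{r_N}<\sigma .
\]
These conditions are open, so real ratios suffice. Put $r_1=2/q'+\eps$ and $r_{k+1}=2-1/(q'r_k)+\eps$. For $\eps=0$ the fixed points are $1\pm q^{-1/2}$, and $r_1>1+q^{-1/2}$ because $q>4$. Hence $r_k\downarrow1+q^{-1/2}$ and $2q'-1/r_k\to\sigma_q$. Choose $N$ large and then $\eps>0$ small.
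\end{proof}

From now on $h=3^{-i}$ with $i$ large. Constants may depend on $q,N,j_0,\dots,j_N$, but not on $h$.

The interval $[0,1]$ is the \emph{cell} of generation $0$. The two outer thirds of a cell $Q$ are its \emph{gaps}. Its middle third is divided into cells of the next generation, each of length $h|Q|$. For $1\le k\le N$, let $F_k$ be the union of the cells of generation $j_k$, and set $\lambda_k=m_k+\dist(\cdot,F_k)$. Then
\begin{equation}\label{eq:lambda}
|F_k|=3^{-j_k},\qquad c_{k+1}\lambda_k\le\lambda_{k+1}\le2\lambda_k .
\end{equation}
Fix nonnegative functions $\mathsf X\in C_c^\infty(-\frac13,\frac13)$ and $\mathsf B\in C_c^\infty(-1,1)$, with $\mathsf X(r)=r^2$ for $|r|\le\frac14$ and $\int\mathsf B=1$. Define
\[
X_k(s)=h^3\sum_G|G|^{1+\beta}\,\mathsf X\Bigl(\frac{s-o_G}{|G|}\Bigr),\qquad
B_k(s)=\sum_G(h|G|)^\beta\,\mathsf B\Bigl(\frac{s-o_G}{h|G|}\Bigr).
\]
Here $G$ runs over the gaps of all cells of generation at most $j_k$, and $o_G$ is the midpoint of $G$. Thus $B_k$ is concentrated at the bottoms of the quadratic wells of $X_k$. On the support of the terms indexed by $G$ we have $\lambda_k\asymp|G|$. Therefore
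\begin{equation}\label{eq:profiles}
|X_k^{(l)}|\le Ch^3\lambda_k^{1+\beta-l}\quad(l=0,1,2),\qquad B_k\le C\lambda_k^\beta,\qquad|\dot B_k|\le Ch^{-1}\lambda_k^{\beta-1}.
\end{equation}
Set $X_{N+1}=0$. At stage $k$ we write $\bar s=s+X_{k+1}(s)$. The map $s\mapsto\bar s$ is uniformly bi-Lipschitz, and $|\bar s-s|\le Ch^3\lambda_k(s)$. Finally, let
\begin{gather*}
E_k(u)=\int_0^1\bigl(\lambda_k^{1-\beta}u^2+|u|^q\bigr)ds,\qquad
\Pi_k(\delta)=\int_0^1\delta^2(\lambda_k+|\delta|)^{2\beta-1}ds,\\
P_k(\delta)=\int_0^1B_k(s)\bigl[X_k(\bar s+\delta(s))-X_k(\bar s)-\dot X_k(\bar s)\delta(s)\bigr]ds .
\end{gather*}
In the next two lemmas $\delta:[0,1]\to\R$ is Lipschitz, $|\delta|+|\dot\delta|\le C_0h^2$ for a fixed $C_0$, and $h$ is small. The first lemma shows that a shift of the delayed time is expensive.

\begin{lemma}\label{lem:penalty}
If $k<N$, then
\[
c_kP_k(\delta)\ge C^{-1}h^5c_k\Pi_k(\delta)-CE_{k+1}(\dot\delta).
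\]
If $k=N$ and $\delta$ is constant, the same holds without the last term.
\end{lemma}

\begin{proof}
Put $d_Q=\max_Q|\delta|$. Starting from $[0,1]$ and passing to subcells, stop at $Q$ as soon as $d_Q>h|Q|/20$ or $Q$ has generation $j_k$. Call a stopping cell \emph{early} if its generation is less than $j_k$. The stopping cells and the gaps of their strict ancestors form a partition $\mathcal U$ of $[0,1]$.

If $Q$ is a stopping cell or an ancestor of one, then $d_Q\le|Q|/20$, because either $Q=[0,1]$ or we did not stop at its parent. Let $G$ be a gap of such a cell and let $s\in G\cap\operatorname{supp}B_k$. Then $|\bar s-o_G|\le2h|G|$, and so $|\bar s+\delta-o_G|\le|G|/4$. The bracket in $P_k$ therefore equals $h^3|G|^{\beta-1}\delta^2$. Since $\int_GB_k=(h|G|)^{1+\beta}$, the gap $G$ contributes at least
\[
h^{4+\beta}|G|^{2\beta}\min_G\delta^2 .
\]

Every other gap $G$ belongs to a strict descendant of an early cell $Q$, so $|G|\le h|Q|\le20d_Q$. We still have $|\bar s-o_G|\le2h|G|$ on $G\cap\operatorname{supp}B_k$. As $X_k\ge0$, the bracket is at least $-Ch^4|G|^\beta d_Q$ there. For a given $Q$, these gaps contribute at least
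\[
-Ch^{5+\beta}d_Q\sum_G|G|^{1+2\beta}\ge-Ch^{5+3\beta}d_Q|Q|^{1+2\beta}\ge-Ch^{4+3\beta}|Q|^{2\beta}d_Q^2 .
\]
On an early cell $|\delta|\ge d_Q-C_0h^2|Q|\ge d_Q/2$. For small $h$, the gaps of $Q$ itself thus absorb this loss, and
\begin{equation}\label{eq:P}
P_k(\delta)\ge C^{-1}h^{4+\beta}\sum_{U\in\mathcal U}|U|^{2\beta}\min_U\delta^2 .
\end{equation}

We now estimate $\Pi_k$. An early cell $U$ contributes at most $Ch^{2\beta-1}|U|^{2\beta}\min_U\delta^2$. Any other $U\in\mathcal U$ is either a cell of length $m_k$, or a gap on which $\lambda_k$ and $\lambda_{k+1}$ are at least $\dist(\cdot,\partial U)$. In both cases $\int_U\lambda_k^{2\beta-1}\le C|U|^{2\beta}$, so $U$ contributes at most $C|U|^{2\beta}\max_U\delta^2$. For $k<N$, the Cauchy--Schwarz inequality gives
\[
\max_U\delta^2\le2\min_U\delta^2+2\int_U\lambda_{k+1}^{\beta-1}\int_U\lambda_{k+1}^{1-\beta}\dot\delta^2 .
\]
The quantity $|U|^{2\beta}\int_U\lambda_{k+1}^{\beta-1}$ is at most $C$ for a gap. For a cell it is at most $m_k^{1+2\beta}m_{k+1}^{\beta-1}\le1/c_k$, by \eqref{eq:s2}. Summing and using \eqref{eq:P}, we get $\Pi_k(\delta)\le Ch^{-5}P_k(\delta)+Cc_k^{-1}E_{k+1}(\dot\delta)$. The last term is not needed when $\delta$ is constant.
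\end{proof}

\begin{lemma}\label{lem:errors}
Let $u$ be bounded and measurable, let $\xi$ be Lipschitz on $[0,1]$, and put
\[
Z_k(u,\xi,\delta)=B_k\,[\xi(\bar s+\delta)-\xi(\bar s)]+u\,[X_k(\bar s+\delta)-X_k(\bar s)]+u\,[\xi(\bar s+\delta)-\xi(s)].
\]
Then
\[
c_k\int_{1/20}^{19/20}|Z_k|\,ds\le Ch^6\bigl(E_k(u)+E_k(\dot\xi)+c_k\Pi_k(\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Let $e_u$ and $e_\xi$ be the integrands of $E_k(u)$ and $E_k(\dot\xi)$, extended by zero. With $\mathcal M$ the uncentered Hardy--Littlewood maximal operator, set $M(s)=\sqrt{e_u(s)}+(\mathcal M\sqrt{e_\xi})(\bar s)$. The $L^2$ maximal inequality gives $\int_0^1M^2\le C(E_k(u)+E_k(\dot\xi))$. Put $\lambda=\lambda_k+|\delta|$, $\kappa=h^6$, and
\[
\Phi=\kappa^{1-q/2}\lambda^{(\beta-1)/2}M+\kappa\lambda^{\beta-1}|\delta| .
\]
We claim that $|u(s)|$, the mean of $|\dot\xi|$ between $s$ and $\bar s$, and its mean between $\bar s$ and $\bar s+\delta(s)$ are all at most $C\Phi(s)$.

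If $|\delta(s)|\le\lambda_k(s)/4$, then $\lambda_k\asymp\lambda(s)$ on both intervals. The claim follows from the quadratic parts of $e_u$ and $e_\xi$. Otherwise $\lambda(s)\le5|\delta(s)|$, and we apply to $u$ and $\dot\xi$ the inequality
\[
|a|\le\kappa\lambda(s)^\beta+\bigl(\kappa\lambda(s)^\beta\bigr)^{1-q/2}|a|^{q/2}.
\]
This proves the claim, since $\beta(1-q/2)=(\beta-1)/2$.

By the claim and \eqref{eq:profiles},
\[
|Z_k|\le C\bigl(\lambda^\beta|\delta|\Phi+\lambda\Phi^2\bigr)\le C\kappa^{-1}\lambda\Phi^2\le C\bigl(\kappa^{1-q}M^2+\kappa\lambda^{2\beta-1}\delta^2\bigr).
\]
Integrate, and use $c_k\le\kappa^q$ from \eqref{eq:s1}.
\end{proof}

We now define a control problem for each $h$. Let $T=N+1$, $n=3$, and let $A$ be the closed unit ball of $\R^4$. Set
\[
f=(a_1,0,0),\qquad g=0,\qquad\Gamma(a)=\tfrac1q|(a_1,a_2)|^q+\tfrac1q|(a_3,a_4)|^q .
\]
Taylor's formula with integral remainder gives, for $U,W\in\R^2$,
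\begin{equation}\label{eq:coercive}
\tfrac1q|U+W|^q-\tfrac1q|U|^q-|U|^{q-2}U\cdot W\ge C^{-1}\bigl(|U|^{q-2}|W|^2+|W|^q\bigr).
\end{equation}

Choose smooth functions $\tilde\lambda_k\asymp\lambda_k$ on $[0,1]$, with derivative bounded by $C$ and equal to $1$ near $0$ and $1$. They are obtained by mollifying $\lambda_k$ at scale $m_k$ and modifying the result near the endpoints. Fix $\chi\in C_c^\infty(\frac1{20},\frac{19}{20})$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac1{10},\frac9{10}]$, an interval that contains $\operatorname{supp}B_k$. For $1\le k\le N$ and $s\in[0,1]$, put
\begin{align*}
\bar X(k-1+s)&=X_k(s),&(\bar a_1,\bar a_2)(k-1+s)&=\bigl(h^{-3}\dot X_k(s),\tilde\lambda_k(s)^\beta\bigr),\\
c(k+s)&=c_k\chi(s),&(\bar a_3,\bar a_4)(k+s)&=\bigl(B_k(s),\tilde\lambda_k(s)^\beta\bigr).
\end{align*}
Elsewhere $\bar X$ and $c$ vanish, and the two pairs equal $(0,1)$. All these functions are smooth. By \eqref{eq:profiles}, each displayed pair has norm comparable to $\lambda_k^\beta$ and derivative $O(h^{-1}\lambda_k^{\beta-1})$. Hence $h\bar a$ is an admissible control, and $\|\nabla\Gamma(\bar a)\|_{C^1}\le C/h$.

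Let $\bar D(s)=s-1+\bar X(s)$. By a change of variables, there is a continuous function $\gamma$ with $|\gamma|\le C$ such that, for all continuous $\xi$,
\[
\int_0^T\gamma\xi\,ds=\int_0^T\bigl[2\bar X\xi+c\,\bar a_3\,\xi(\bar D)\bigr]ds+\int_0^Nc\,\bar a_3\,\dot{\bar X}(\bar D)\,\xi\,ds .
\]
The function
\[
S(s)=\nabla\Gamma(\bar a(s))+\Bigl(h^3\int_s^T\gamma,\ 0,\ c(s)\bar X(\bar D(s)),\ 0\Bigr)
\]
satisfies $\|S\|_{C^1}\le C/h$. It will cancel the first variation at $h\bar a$. Fix $\iota\in C_c^\infty(\R)$ with $\iota(z)=z$ on $[-T,T]$. Fix also a smooth $\vartheta$ equal to $1$ on $[0,N]$ and to $0$ on $[N+\frac1{20},T]$. Define
\begin{align*}
\tau^h(s,z)&=1-h^2\bigl[\vartheta(s)\iota(z_1)+(1-\vartheta(s))\iota(z_2)\bigr],\\
L^h(s,z,y,a)&=\Gamma(a)+h^{q+1}c(s)\,a_3\,\iota(y_1)+h^{q+4}\iota(z_1)^2-h^{q-1}S(s)\cdot a .
\end{align*}
Let $J^h(\eps,\alpha)$ and $\rho^h(\eps)$ be the cost and the value at time $0$ for the constant history $(0,\eps,z_3)$. They do not depend on $z_3$.

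\begin{lemma}\label{lem:onescale}
For small $h$ and $\eps=m_N/h^2$, we have
\[
\rho^h(\eps)+\rho^h(-\eps)-2\rho^h(0)\ge C^{-1}h^{-1}\eps^\sigma .
\]
\end{lemma}

\begin{proof}
Let first $|\eps|\le1$ and let $\alpha$ be any control. Write $\alpha=h(\bar a+e)$ and $h^2x_1=\bar X+\xi$. Then $\xi(0)=0$, $\dot\xi=h^3e_1$ and $|\xi|+|\dot\xi|\le C_0h^2$. Along the trajectory,
\[
h^{-q}L^h=\Gamma(\bar a+e)+c\,(\bar a_3+e_3)\,(\bar X+\xi)(D_x)+(\bar X+\xi)^2-S\cdot(\bar a+e).
\]
For $s\in[0,1]$, put $u_k(s)=e_3(k+s)$ and $v_k(s)=e_1(k+s)$. Put $\xi_k(s)=\xi(k+s)$ for $k<N$, and $\xi_N\equiv h^2\eps$. For $s\in\operatorname{supp}\chi$ we then have $D_x(k+s)=k-1+\bar s+\xi_k(s)$.

Subtract the cost of $h\bar a$ at $\eps=0$, and use $\int_0^T(\int_s^T\gamma)\dot\xi\,ds=\int_0^T\gamma\xi\,ds$. By the choice of $S$, the only remaining first-order term is $\Lambda\eps$, where $\Lambda=h^2c_N\int_0^1B_N\dot X_N$ is independent of $\alpha$. With \eqref{eq:coercive} we obtain, for some $\mu_0>0$ independent of $h$,
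\begin{equation}\label{eq:exact}
\begin{aligned}
h^{-q}\bigl[J^h(\eps,\alpha)-J^h(0,h\bar a)\bigr]\ge{}&\Lambda\eps+\int_0^1\xi_0^2\,ds+\mu_0\sum_{k=1}^N\bigl[E_k(u_k)+E_k(v_{k-1})\bigr]\\
&+\sum_{k=1}^Nc_k\Bigl[P_k(\xi_k)+\int_0^1\chi\,\bigl(Z_k(u_k,\xi_{k-1},\xi_k)+u_k\xi_{k-1}\bigr)ds\Bigr].
\end{aligned}
\end{equation}

Lemmas~\ref{lem:penalty} and~\ref{lem:errors} apply to $P_k$ and $Z_k$, and $E_k(\dot\xi_{k-1})\le h^6E_k(v_{k-1})$. For the last term, Young's inequality gives, for $0\le k<N$,
\[
c_{k+1}\int_0^1|u_{k+1}\xi_k|\le\frac{\mu_0}2E_{k+1}(u_{k+1})+C\int_0^1\min\bigl\{c_{k+1}^2\lambda_{k+1}^{\beta-1}\xi_k^2,\ (c_{k+1}|\xi_k|)^{q'}\bigr\}.
\]
For $k=0$ the minimum is at most $h\xi_0^2$, by \eqref{eq:s1}. For $k\ge1$, use the first entry and \eqref{eq:lambda} where $|\xi_k|\le\lambda_k$, and the second entry elsewhere. By \eqref{eq:s2}, the integral of the minimum is then at most
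\[
Cc_{k+1}^{q'}\int_0^1\xi_k^2(\lambda_k+|\xi_k|)^{\beta-1}\le Cc_{k+1}^{q'}m_k^{-\beta}\,\Pi_k(\xi_k)\le Ch^6c_k\Pi_k(\xi_k).
\]
Thus the possible gain at stage $k+1$ is dominated by the penalty $C^{-1}h^5c_k\Pi_k(\xi_k)$ at stage $k$.

For small $h$ all error terms are absorbed. The right-hand side of \eqref{eq:exact} is therefore at least $\Lambda\eps+C^{-1}h^5c_N\Pi_N(h^2\eps)$. Take the infimum over $\alpha$ for $\eps=\pm m_N/h^2$ and add the two inequalities. Since $\rho^h(0)\le J^h(0,h\bar a)$ and $\Pi_N(\pm m_N)\ge\frac12|F_N|m_N^{1+2\beta}$, the second difference is at least $C^{-1}h^{q+5}c_Nm_N^{1+2\beta}$. We conclude by \eqref{eq:s3}.
\end{proof}

\begin{theorem}[Failure of semiconcavity]\label{thm:lower}
Let $q>4$ and $\sigma>\sigma_q$. There is a problem satisfying Assumptions~\ref{ass:standing} and~\ref{ass:q} with the following properties. The control set is the unit ball of $\R^4$, $f=(a_1,0,0)$, $g=0$, and $\tau$ is smooth and arbitrarily close to $1$ in $C^1$. There are constant histories $w_i\to0$ and $w_{0,i}\to0$ such that
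\[
\frac{\Delta^2\rho(0,w_i;w_{0,i})}{|w_{0,i}|^\sigma}\longrightarrow+\infty .
\]
\end{theorem}

\begin{proof}
Let $h_i=3^{-i}$. Take $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$, and put $\eta_i(z_3)=\eta(4i^2(z_3-1/i))$. These functions have disjoint supports. For large $i_0$, define
\[
\tau=1+\sum_{i\ge i_0}\eta_i(z_3)(\tau^{h_i}-1),\qquad L=\Gamma+\sum_{i\ge i_0}\eta_i(z_3)(L^{h_i}-\Gamma).
\]
The function $\tau^h-1$ is $O(h^2)$ with all its derivatives. Every derivative of $L^h-\Gamma$ in $(z,y,a)$, including that of order zero, is $O(h^2)$ in $C^1$. The derivatives of $\eta_i$ grow only polynomially in $i$. Hence $\tau$ is smooth with $\|\tau-1\|_{C^1}\to0$ as $i_0\to\infty$, and all derivatives of $L-\Gamma$ in $(z,y,a)$ are bounded in $C^1$.

Since $|\dot x|\le1$, we have $\dot D_x\ge\frac12$ along every trajectory. Since $\cH-\Gamma$ is affine in $a$, \eqref{eq:convex} follows from \eqref{eq:coercive}. The sets in Assumption~\ref{ass:standing}(1) are convex because $f$ is linear and $L$ is convex in $a$. Both assumptions therefore hold.

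Take $w_i=(0,0,1/i)$ and $w_{0,i}=(0,h_i^{j_N-2},0)$. The coordinate $x_3$ is constant along trajectories, so from $w_i$ and $w_i\pm w_{0,i}$ the problem coincides with the one defined by $\tau^{h_i}$ and $L^{h_i}$. By Lemma~\ref{lem:onescale}, the quotient is at least $1/(Ch_i)$.
\end{proof}

\begin{remark}
The horizon $T=N+1$ depends on $q$ and $\sigma$. The running cost is $C^1$ in time, as required in \cite{JMWZZ}. We make no claim about running costs that are smooth in time.
\end{remark}

\section{Optimality conditions}\label{sec:opt}

The remaining sections are independent of Section~\ref{sec:lower} and of its notation. Let Assumptions~\ref{ass:standing} and~\ref{ass:q} hold. Fix $t<T$, a history $w\in V(r)$ with $\operatorname{Var}(\dot w)\le r$, and an optimal pair $(x,\alpha)$. Constants depend only on the data and on $r$. In particular, $\tau\ge\tau_*>0$ along all trajectories considered below.

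Write $D=D_x$. For $F\in\{f,\cH,\cH_z,\cH_y\}$, let $F(s;a)$ be the value of $F$ at $(s,x(s),x(D(s)),p(s),a)$, and let $F(s)=F(s;\alpha(s))$. Set
\[
v(s)=\dot x(D(s)),\qquad b(s)=-\tau_z(s,x(s)),\qquad\psi(s)=\cH_y(s)/\dot D(s).
\]
Here $p$ solves the adjoint equation of \cite[Theorem 5.2]{JMWZZ},
\begin{equation}\label{eq:adjoint}
-\dot p=\cH_z+(\cH_y\cdot v)\,b+\mathbf 1_{s\le D(T)}\,\psi(D^{-1}(s))+\mathbf 1_{s\ge T-\bar\tau}\,g_w(s-T),\qquad p(T)=g_z,
\end{equation}
with $g_z,g_w$ taken at $x_T$. This linear equation is solved backward by steps, and $|p|+|\dot p|\le C$. Consequently $F(s;a)$ is Lipschitz in $(s,a)$, and $b$ is Lipschitz.

Let $\langle a\rangle$ denote the Dirac mass at $a$. A \emph{relaxed control} is a finite convex combination $\nu_s=\sum_i\pi_i(s)\langle\alpha_i(s)\rangle$ with measurable weights and controls. It acts by averaging $f$ and $L$, and its trajectory exists by the method of steps. By Assumption~\ref{ass:standing}(1) and Filippov's lemma, an ordinary control gives the same trajectory at no greater cost. Hence relaxed costs are bounded below by $\rho$.

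Given $\nu$ and $w_0\in V(r)$, let $\tilde x=x+\xi$ be the trajectory from $(t,w+w_0)$. Put
\[
\tilde D=D_{\tilde x},\qquad\delta=\tilde D-D,\qquad\eta=\tilde x(\tilde D)-x(D),\qquad\Delta F(s)=\int F(s;a)\,\nu_s(da)-F(s).
\]
The quantities $\delta(s)$, $\eta(s)$ and $\dot\xi(s)-\Delta f(s)$ are $O(\sup_{u\le s}|\xi(u)|)$. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|\xi\|_\infty\le C\Bigl(\|w_0\|_\infty+\max_s\Bigl|\int_t^s\Delta f\Bigr|\Bigr).
\end{equation}

\begin{lemma}\label{lem:expansion}
There is a linear functional $\Lambda$, independent of $\nu$, such that
\[
J(t,w+w_0,\nu)-\rho(t,w)\le\Lambda(w_0)+\int_t^T(\Delta\cH+\Delta\cH_z\cdot\xi)\,ds+R+C\|\xi\|_\infty^2,
\]
where
\[
R=\int_t^T\bigl[\Delta\cH_y\cdot\eta+\cH_y\cdot(\eta-\xi(D)-v\delta)\bigr]ds .
\]
\end{lemma}

\begin{proof}
By Taylor's formula in $(z,y)$, the running costs differ by
\[
\Delta\cH+(\cH_z+\Delta\cH_z)\cdot\xi+(\cH_y+\Delta\cH_y)\cdot\eta-p\cdot\dot\xi+O(\|\xi\|_\infty^2).
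\]
Integrate $p\cdot\dot\xi$ by parts, insert \eqref{eq:adjoint}, and change variables in the advanced term. Then use $\delta=b\cdot\xi+O(\|\xi\|_\infty^2)$ and Assumption~\ref{ass:q}(3). This gives the claim with
\[
\Lambda(w_0)=p(t)\cdot w_0(0)+\int_{\{D<t\}}\cH_y\cdot w_0(D-t)\,ds+\int_{\{T-\bar\tau<s<t\}}g_w(s-T)\cdot w_0(s-t)\,ds .\qedhere
\]
\end{proof}

For a prescribed delay and $\nu=\langle\alpha\rangle$ we have $R=0$, which gives the exponent $2$ without \eqref{eq:convex}. In general, Lemma~\ref{lem:expansion} first yields the minimum principle of \cite{JMWZZ} and the regularity of $\alpha$.

\begin{lemma}\label{lem:holder}
The control $\alpha$ has a representative such that, for all $s,s'\in[t,T]$,
\[
|\alpha(s)-\alpha(s')|\le C|s-s'|^\beta,\qquad0\le\cH(s;\alpha(s'))-\cH(s)\le C|s-s'|^{q'} .
\]
In particular, $\dot x$, $\dot D$, $\cH_z$, $\cH_y$ and $\psi$ are uniformly $\beta$-H\"older on $[t,T]$.
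\end{lemma}

\begin{proof}
Take $w_0=0$ and $\nu=(1-\eps)\langle\alpha\rangle+\eps\langle\alpha'\rangle$ for any control $\alpha'$. Then $\xi$ and $\dot\xi$ are $O(\eps)$. Since $x$ is differentiable at $D(s)$ for a.e.\ $s$, dominated convergence gives $R=o(\eps)$. Thus $\int[\cH(s;\alpha'(s))-\cH(s)]\,ds\ge0$. We may therefore take $\alpha(s)$ to be the unique minimizer of $\cH(s;\cdot)$ for every $s$.

Adding the variational inequalities at $s$ and $s'$ and using \eqref{eq:convex}, we get
\[
\mu|\alpha(s)-\alpha(s')|^q\le C|s-s'|\,|\alpha(s)-\alpha(s')| .
\]
For the second estimate, note that $\cH(s;\cdot)-\cH(s';\cdot)$ has Lipschitz constant $C|s-s'|$ and that $\cH(s';\alpha(s'))\le\cH(s';\alpha(s))$.
\end{proof}

Extend $D$ to $\R$ with slope one, and extend $x$, $\xi$ and $\psi$ by constants. This also extends $v$. We measure the resonance at scale $\lambda$ by
\[
K(\lambda)=\sup_{|\theta_i|,|\theta_i'|\le\lambda}\int_\R\bigl|\bigl(\psi(s+\theta_0)-\psi(s+\theta_0')\bigr)\cdot\bigl(v(s+\theta_1)-v(s+\theta_1')\bigr)\bigr|\,ds,
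\]
and for $0<\ell\le1$ we set
\[
\Omega(\ell)=1+\int_\ell^1\frac{K(\lambda)}{\lambda^2}\,d\lambda .
\]
The function $K$ is nondecreasing and locally bounded. Hence, for each fixed $C_0\ge1$,
\begin{equation}\label{eq:KOmega}
K(C_0\ell)\le C\ell\,\Omega(\ell).
\end{equation}
Let $\psi_\lambda$ and $v_\lambda$ be the convolutions with a standard mollifier supported in $[-\lambda,\lambda]$. Put $Y_\lambda(s)=\int_t^s\psi_\lambda\cdot\dot v_\lambda$.

\begin{lemma}\label{lem:young}
We have $|Y_\ell|\le C\Omega(\ell)$ on $[t,T]$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\partial_\lambda Y_\lambda(s)=\int_t^s\bigl(\partial_\lambda\psi_\lambda\cdot\dot v_\lambda-\dot\psi_\lambda\cdot\partial_\lambda v_\lambda\bigr)+\bigl[\partial_\lambda(\psi_\lambda\cdot v_\lambda)-\partial_\lambda\psi_\lambda\cdot v_\lambda\bigr]_t^s .
\]
The differentiated kernels have mean zero and $L^1$ norm $O(1/\lambda)$, so the integral is $O(K(\lambda)/\lambda^2)$. Moreover $|\partial_\lambda\psi_\lambda|\le C\lambda^{\beta-1}$ and $|Y_1|\le C$. Integrate over $\lambda\in[\ell,1]$.
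\end{proof}

The next lemma replaces $R$ by a quadratic form, for variations that only use values taken by $\alpha$ at nearby times. Define
\[
\cB(P,Q,\xi)=\int_t^T\Bigl[P\cdot\xi+Q\cdot\bigl(\xi(D)+(b\cdot\xi)v_\ell\bigr)+(b\cdot\xi)\,\psi_\ell\cdot(\xi\circ D)'+\tfrac12\dot Y_\ell\,(b\cdot\xi)^2\Bigr]ds .
\]

\begin{lemma}\label{lem:quadratic}
Let $0<\ell\le1$ and $\nu_s=\sum_{i=0}^8\pi_i(s)\langle\alpha(S_i(s))\rangle$. Assume that $S_0$ is the identity, that each $S_i:\R\to\R$ is $C_0$-bi-Lipschitz with $|S_i(s)-s|\le C_0\ell$, and that $\pi_i(s)=0$ unless $S_i(s)\in[t,T]$. If $\|\xi\|_\infty+\|\dot w_0\|_1\le C_0\ell$, then
\[
J(t,w+w_0,\nu)-\rho(t,w)\le\Lambda(w_0)+\int_t^T\Delta\cH\,ds+\cB(\Delta\cH_z,\Delta\cH_y,\xi)+C\ell^2\Omega(\ell),
\]
where $C$ also depends on $C_0$.
\end{lemma}

\begin{proof}
Put $Z=\xi(D)$, $\omega=\Delta\cH_y-\psi_\ell\dot\delta$, and
\[
W(s)=\int_{D(s)}^{\tilde D(s)}\bigl(\tilde x(u)-x(D(s))\bigr)du=O(\ell^2).
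\]
Differentiation gives $\dot W=\dot\delta\,\eta+\dot D\,(\eta-Z-v\delta)$. Since $\cH_y=\dot D\psi$, it follows that
\begin{equation}\label{eq:R}
R=\int_t^T\bigl[\omega\cdot\eta-\dot\psi_\ell\cdot W+\dot D\,(\psi-\psi_\ell)\cdot(\eta-Z-v\delta)\bigr]ds+O(\ell^2).
\end{equation}
For any vector $v^*$ we have
\[
\eta-Z-v^*\delta=\int_D^{\tilde D}(\dot{\tilde x}(u)-v^*)\,du,\qquad
W-\delta Z-\tfrac12v^*\delta^2=\int_D^{\tilde D}(\tilde D-u)(\dot{\tilde x}(u)-v^*)\,du .
\]
In \eqref{eq:R}, drop the third term, replace $\eta$ by $Z+v_\ell\delta$, and replace $W$ by $\delta Z+\frac12v_\ell\delta^2$. Up to a constant factor, the error is bounded by the three integrals
\begin{equation}\label{eq:three}
\int_t^T\int_{|u-D(s)|\le C\ell}\bigl|P(s)\cdot(\dot{\tilde x}(u)-v^*(s))\bigr|\,du\,ds,
\end{equation}
with $(P,v^*)$ equal to $(\psi-\psi_\ell,v)$, $(\omega,v_\ell)$ and $(\ell\dot\psi_\ell,v_\ell)$.

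To estimate them, note that $\Delta F=\sum_i\pi_i(F(S_i)-F)+O(\ell)$ for $F=f,\cH_y$. Since $\dot D=1-\tau_t+b\cdot\dot x$, we also have
\[
\dot\delta=b\cdot\Delta f+O(\ell)=\sum_i\pi_i\bigl(\dot D(S_i)-\dot D\bigr)+O(\ell).
\]
Therefore
\[
\omega=\sum_i\pi_i\bigl[\dot D(S_i)(\psi(S_i)-\psi_\ell)-\dot D\,(\psi-\psi_\ell)\bigr]+O(\ell).
\]
Likewise, $\dot{\tilde x}(u)$ is a convex combination of the vectors $\dot x(S_j(u))$, up to a function of $L^1$ norm $O(\ell)$. For $u<t$ this follows from the bound on $\|\dot w_0\|_1$. Both remainders contribute $O(\ell^2)$ to \eqref{eq:three}.

In the remaining terms, substitute $s_1=S_i(s)$ and $D(s_3)=S_j(u)$. The Jacobians are bounded above and below. Each of $\psi(S_i(s))-\psi_\ell(s)$ and $\ell\dot\psi_\ell(s)$ is an integral of $\psi(s_1)-\psi(s_2)$ over $|s_2-s_1|\le C\ell$, with a weight $O(1/\ell)$; for the latter we take $i=0$. Also, $v^*(s)$ is either $v(s_1)$ or an average of $v(s_4)$ over $|s_4-s_1|\le C\ell$, with a weight $O(1/\ell)$. Integrate first in $s_1$, with the differences $s_k-s_1$ fixed. This bounds \eqref{eq:three} by $C\ell K(C\ell)+C\ell^2$.

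By \eqref{eq:KOmega} and an integration by parts, we conclude that
\[
R=\int_t^T\bigl[\Delta\cH_y\cdot(Z+v_\ell\delta)+\delta\,\psi_\ell\cdot\dot Z+\tfrac12\dot Y_\ell\,\delta^2\bigr]ds+O(\ell^2\Omega(\ell)).
\]
Finally $\delta=b\cdot\xi+O(\ell^2)$, while $\dot Z=O(1)$ and $\dot Y_\ell=O(1/\ell)$. Replacing $\delta$ by $b\cdot\xi$ thus costs $O(\ell^2)$, and Lemma~\ref{lem:expansion} gives the result.
\end{proof}

\begin{theorem}[Quantitative Goh condition]\label{thm:goh}
Under the hypotheses of this section, for $0<m\le\ell\le1$,
\begin{equation}\label{eq:goh}
K(m)\le Cm^\beta\Bigl(\frac{m^{q'}}\ell+\ell\,\Omega(\ell)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $\Omega=\Omega(\ell)$, and let $D^j$ denote the iterates of $D$, with $D^0$ the identity. Fix $\theta_i,\theta_i'\in[-m,m]$ for $i=0,1$, and let $\kappa(s)$ be the scalar product in the definition of $K(m)$.

The function $\kappa$ is $O(m^\beta)$ and vanishes outside $[t-m,T+m]$. Moreover, $v$ has bounded variation on $(-\infty,D^{-1}(t))$. The complement of $[D^{-1}(t)+m,T-m]$ therefore contributes $O(m^{1+\beta})$ to $\int|\kappa|$, which is allowed by \eqref{eq:goh}. It remains to bound $\int_I|\kappa|$ for subintervals $I$ of $[D^{-1}(t)+m,T-m]$ of length less than $\tau_*$, since a bounded number of them cover it. For such $I$, the intervals $D^j(I)$, $-1\le j\le2$, are pairwise disjoint.

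\emph{Step 1: the variation.} Let $w_0=0$, $c_0=\min\{1,d\}/4$, and let $\chi_0,\chi_1:I\to[-1,1]$ be measurable. Put $\alpha_i=\alpha\circ D^i$. For $s\in I$ and $i=0,1$, define
\begin{multline*}
\nu_{D^i(s)}=\langle\alpha_i(s)\rangle+\frac{c_0}{(D^i)'(s)}\Bigl[\sum_{\theta=\pm\theta_i,\pm\theta_i'}\bigl(\langle\alpha_i(s+\theta)\rangle-\langle\alpha_i(s)\rangle\bigr)\\
+\chi_i(s)\bigl(\langle\alpha_i(s+\theta_i)\rangle-\langle\alpha_i(s+\theta_i')\rangle\bigr)\Bigr].
\end{multline*}
Elsewhere let $\nu=\langle\alpha\rangle$. All weights are nonnegative, and $\nu$ has the form required in Lemma~\ref{lem:quadratic}. By Lemma~\ref{lem:holder}, $\int\Delta\cH\le Cm^{q'}$.

For $F\in\{f,\cH_z,\cH_y\}$, set
\[
F_i(s)=c_0\bigl[F(D^i(s+\theta_i))-F(D^i(s+\theta_i'))\bigr]=O(m^\beta).
\]
Define $F^\sharp$ by $F^\sharp(D^i(s))\,(D^i)'(s)=\chi_i(s)F_i(s)$ for $s\in I$, and by $F^\sharp=0$ outside $I\cup D(I)$. If $\varphi$ is $\beta$-H\"older, then $\varphi(s+\theta)+\varphi(s-\theta)-2\varphi(s)$ has the primitive $\int_0^\theta[\varphi(s+u)-\varphi(s+u-\theta)]\,du=O(|\theta|^{q'})$. Hence
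\begin{equation}\label{eq:sharp}
\Delta F=F^\sharp+\dot G_F+O(m),\qquad|G_F|\le Cm^{q'},\qquad|\dot G_F|\le C,
\end{equation}
where $G_F$ vanishes before $t$ and is constant after $T$. Put $\xi^\sharp=\xi-G_f$.

\emph{Step 2: the quadratic form.} Suppose that $\|\xi\|_\infty\le C\ell$; Step 3 will ensure this. Then $\dot\xi^\sharp=f^\sharp+O(\ell)$, and
\[
\cB(\Delta\cH_z,\Delta\cH_y,\xi)=\cB(\cH_z^\sharp,\cH_y^\sharp,\xi^\sharp)+O(m^{q'}+\ell^2).
\]
Indeed, in the difference each undifferentiated $G_f$ has a bounded coefficient. Each derivative of $G_F$ or $G_f\circ D$ multiplies a function with bounded Lipschitz norm, because $\xi=O(\ell)$ and $\dot\psi_\ell,\dot v_\ell=O(1/\ell)$. Those terms are integrated by parts.

Next integrate the term with $\dot Y_\ell$ by parts and use Lemma~\ref{lem:young}. Up to $O(\ell^2\Omega)$, the form $\cB(\cH_z^\sharp,\cH_y^\sharp,\xi^\sharp)$ equals
\[
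\int_t^T\Bigl[\bigl(\cH_z^\sharp+(\cH_y^\sharp\cdot v_\ell-Y_\ell\,b\cdot f^\sharp)\,b\bigr)\cdot\xi^\sharp+\cH_y^\sharp\cdot\xi^\sharp(D)+\dot D\,\bigl(\psi_\ell\cdot f^\sharp(D)\bigr)\,b\cdot\xi^\sharp\Bigr]ds .
\]
After changing variables to $I$, this becomes
\begin{equation}\label{eq:Theta}
\sum_{i=0}^1\sum_{j=-1}^2\int_I\chi_i(s)\,\Theta_{ij}(s)\cdot\xi^\sharp(D^j(s))\,ds .
\end{equation}
The vectors $\Theta_{ij}$ do not depend on $\chi_0,\chi_1$, and $|\Theta_{ij}|\le Cm^\beta\Omega$. We only need two of them explicitly:
\[
\Theta_{01}=(\cH_y)_0,\qquad\Theta_{10}=(\psi_\ell\cdot f_1)\,b .
\]

\emph{Step 3: choice of $\chi_0,\chi_1$.} Choose a small constant $c_1>0$ such that the vectors
\[
e_i=c_1m^{-\beta}\bigl(f_i,\ \Omega^{-1}\Theta_{i,-1},\dots,\Omega^{-1}\Theta_{i,2}\bigr)\in\R^{5n}
\]
have norm at most $1$. Let $\varsigma=\operatorname{sgn}\kappa$. On $I$, consider the linear system for $\zeta=(\zeta_0,\zeta_1)\in\R^{10n}$ given by
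\[
\dot\zeta_i=\ell^{-1}m^\beta\chi_ie_i,\qquad\chi_0=-\varsigma\,e_1\cdot\zeta_1,\qquad\chi_1=\varsigma\,e_0\cdot\zeta_0 .
\]
Its matrix is skew-symmetric, so its flow is orthogonal. Start it from each of the $10n$ coordinate vectors, and let $\mathbb E$ denote the average over these choices. Then
\begin{equation}\label{eq:cov}
|\zeta(s)|=1,\qquad|\chi_i(s)|\le1,\qquad\mathbb E\,\zeta(s)\otimes\zeta(s)=\frac{\mathrm{Id}}{10n}\qquad(s\in I).
\end{equation}
By construction, $\chi_i\Theta_{ij}$ has a primitive of size $O(\ell\Omega)$. Also $\chi_if_i=(\ell/c_1)\dot\zeta_i^f$, where $\zeta_i^f\in\R^n$ is the first block of $\zeta_i$. Thus \eqref{eq:gronwall} and \eqref{eq:sharp} give $\|\xi\|_\infty\le C\ell$, as required.

On $I$ we now have $\xi^\sharp\circ D^j=(\ell/c_1)\zeta_j^f+r_j$ for $j=0,1$, and $\xi^\sharp\circ D^j=r_j$ for $j=-1,2$, with $|r_j|+|\dot r_j|\le C\ell$. After an integration by parts, the functions $r_j$ contribute $O(\ell^2\Omega)$ to \eqref{eq:Theta}. By \eqref{eq:cov}, the remaining terms with $i=j$ have average zero. The two cross terms have total average
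\[
-\frac{\ell m^{-\beta}}{10n}\int_I\varsigma\,\bigl((\cH_y)_0-(b\cdot f_0)\psi_\ell\bigr)\cdot f_1\,ds .
\]
Each of the $10n$ variations costs at least $\rho(t,w)$. Lemma~\ref{lem:quadratic} therefore yields
\begin{equation}\label{eq:gain}
\int_I\varsigma\,\bigl((\cH_y)_0-(b\cdot f_0)\psi_\ell\bigr)\cdot f_1\,ds\le Cm^\beta\Bigl(\frac{m^{q'}}\ell+\ell\Omega\Bigr).
\end{equation}

\emph{Step 4: conclusion.} Put $s'=s+\theta_0$ and $s''=s+\theta_0'$. Since $b\cdot f_0=c_0(\dot D(s')-\dot D(s''))+O(m)$,
\begin{multline*}
(\cH_y)_0-(b\cdot f_0)\psi_\ell=c_0\dot D(s')\bigl(\psi(s')-\psi(s'')\bigr)\\
+c_0\bigl(\dot D(s')-\dot D(s'')\bigr)\bigl(\psi(s'')-\psi_\ell(s)\bigr)+O(m).
\end{multline*}
Moreover $f_1=c_0(v(s+\theta_1)-v(s+\theta_1'))$. The left-hand side of \eqref{eq:gain} is thus at least
\[
c_0^2d\int_I|\kappa|\,ds-Cm^\beta K(\ell)-Cm^{1+\beta}.
\]
Together with \eqref{eq:KOmega}, this proves \eqref{eq:goh}.
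\end{proof}

\section{Semiconcavity}\label{sec:upper}

We now solve the inequality \eqref{eq:goh} and deduce the upper bound. Recall the function $\omega_q$ from \eqref{eq:omega}.

\begin{lemma}\label{lem:Omega}
Under the hypotheses of Section~\ref{sec:opt}, $\ell^2\Omega(\ell)\le C\omega_q(\ell)$ for $0<\ell\le1$.
\end{lemma}

\begin{proof}
Since $A$ is bounded, \eqref{eq:convex} persists, with another $\mu$, when $q$ increases. We may thus assume $q\ge3$. Let $\sigma=\min\{2,\sigma_q\}$, and define $k$ and $\ell_0$ by
\[
\begin{array}{c|ccc}
&3\le q<4&q=4&q>4\\\hline
k(m)&m^{(1+3\beta)/2}&m\log(e/m)&m^{\sigma-1}\\
\ell_0(m)&m^{q'/2}&m^{2/3}/\log(e/m)&m^{q'/\sigma}
\end{array}
\]
In each case $m=o(\ell_0(m))$ as $m\to0$, and $1+\int_\ell^1k(\lambda)\lambda^{-2}d\lambda\le C\omega_q(\ell)/\ell^2$. If $0<\eps<1$ and $\ell=\eps\ell_0(m)\ge m$, then
\[
\frac{m^{\beta+q'}}\ell=\frac{k(m)}\eps,\qquad\frac{m^\beta\omega_q(\ell)}\ell\le\eps^{\sigma-1}k(m).
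\]
For $q>4$ this uses the identity $\sigma_q=q'(2-1/\sigma_q)$.

Fix $m_0\in(0,1)$ and let $M=\max\{1,\sup_{[m_0,1]}K/k\}$, which is finite. For $m\ge m_0$ with $m\le\eps\ell_0(m)$, Theorem~\ref{thm:goh} gives
\[
K(m)\le C\bigl(\eps^{-1}+M\eps^{\sigma-1}\bigr)k(m).
\]
Choose $\eps$ with $C\eps^{\sigma-1}\le\frac12$. The values of $m$ with $m>\eps\ell_0(m)$ are bounded away from zero, so $K/k\le C$ there. Hence $M\le C+M/2$ with $C$ independent of $m_0$. It follows that $K\le Ck$ on $(0,1]$, which proves the lemma.
\end{proof}

\begin{theorem}[Semiconcavity]\label{thm:upper}
Let Assumptions~\ref{ass:standing} and~\ref{ass:q} hold with $q\ge2$. For every $r>0$ there is $C$ such that
\[
\rho(t,w+w_0)+\rho(t,w-w_0)-2\rho(t,w)\le C\,\omega_q\bigl(\|w_0\|_{H^1}\bigr)
\]
whenever $t\in[0,T]$, $w,w_0\in V(r)$, $\operatorname{Var}(\dot w)\le r$ and $0<\|w_0\|_{H^1}\le1$. For $q>4$, no exponent larger than $\sigma_q$ is valid for all problems satisfying these assumptions.
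\end{theorem}

\begin{proof}
For $t=T$ the estimate follows from Assumption~\ref{ass:q}(3). For $t<T$, let $\ell=\|w_0\|_{H^1}$ and take $\nu=\langle\alpha\rangle$, where $\alpha$ is optimal for $(t,w)$. By \eqref{eq:gronwall} and the Sobolev embedding, $\|\xi\|_\infty+\|\dot w_0\|_1\le C\ell$, and $|\dot\xi|\le C\ell$ on $[t,T]$.

The term of $\cB(0,0,\xi)$ containing $(\xi\circ D)'$ is therefore $O(\ell^2)$. The term containing $\dot Y_\ell$ is $O(\ell^2\Omega(\ell))$, by an integration by parts and Lemma~\ref{lem:young}. Lemmas~\ref{lem:quadratic} and~\ref{lem:Omega} now give
\[
\rho(t,w+w_0)-\rho(t,w)\le\Lambda(w_0)+C\omega_q(\ell).
\]
Adding the same inequality for $-w_0$ proves the estimate. The last assertion is Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The histories in \cite[Theorem 6.5]{JMWZZ} are piecewise $C^{1,1}$, with uniform bounds and a bounded number of corners. Their derivatives have uniformly bounded variation, so Theorem~\ref{thm:upper} applies to them.
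\end{remark}

\begin{thebibliography}{10}

\bibitem{BPS}
J.~F. Bonnans, L.~Pfeiffer, and O.~S. Serea.
\newblock Sensitivity analysis for relaxed optimal control problems with final-state constraints.
\newblock {\em Nonlinear Anal.}, 89:55--80, 2013.

\bibitem{CS}
P.~Cannarsa and C.~Sinestrari.
\newblock {\em Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
\newblock Birkh\"auser, Boston, 2004.

\bibitem{CP}
E.~Continelli and C.~Pignotti.
\newblock Semiconcavity for the minimum time problem in presence of time delay effects.
\newblock {\em Math. Control Relat. Fields}, 15(3):1020--1048, 2025.

\bibitem{Goh}
B.~S. Goh.
\newblock Necessary conditions for singular extremals involving multiple control variables.
\newblock {\em SIAM J. Control}, 4:716--731, 1966.

\bibitem{JMWZZ}
Y.~Jiang, C.~Mendico, Y.~Wei, F.~Zeng, and Z.~Zheng.
\newblock State-dependent delays in optimal control and Hamilton--Jacobi equations.
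\newblock arXiv:2609.27776, 2026.

\bibitem{KT}
K.~Kunisch and F.~Tr\"oltzsch.
\newblock Second order analysis for the optimal selection of time delays.
\newblock arXiv:2405.14775, 2024.

\bibitem{Man}
K.~B. Mansimov.
\newblock Multipoint necessary conditions for optimality of controls that are singular in the classical sense in systems with delay.
\newblock {\em Differ. Uravn.}, 21(3):527--530, 1985.

\bibitem{Mel}
T.~K. Melikov.
\newblock Recurrence conditions for the optimality of singular controls in systems with delay.
\newblock {\em Dokl. Akad. Nauk}, 322(5):843--846, 1992.

\bibitem{MN}
H.~Mitake and P.~Ni.
\newblock Optimal semiconcavity with fractional modulus for Hamilton--Jacobi equations with Neumann boundary conditions.
\newblock arXiv:2605.23248, 2026.

\bibitem{You}
L.~C. Young.
\newblock An inequality of the H\"older type, connected with Stieltjes integration.
\newblock {\em Acta Math.}, 67:251--282, 1936.

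\end{thebibliography}
\end{document}
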